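# Loop-Gain Limits for Safety Verification with Max–Min Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem for safety verification combines two local barrier functions by a minimum and requires a loop gain below one. We study how far this threshold can be raised by taking the maximum of $m$ such minima. For two stable linear subsystems with scalar coupling signals and disturbed inputs, we prove that no output constraint can be verified in this way from the origin unless the peak-to-peak loop gain is below $m^2$. If one of the two impulse responses has constant sign, the loop gain must be below $m$. The latter bound is exact: every loop gain below $m$ is realized by such a system having a global input-to-state safety barrier function with $m$ terms. For cascades of such loops, the numbers of terms needed for a compact invariant set multiply.

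## I. Introduction

Safety of a control system is commonly verified by finding an invariant set that avoids the unsafe states. Barrier functions describe such sets by Lyapunov-like inequalities [1], and input-to-state safety (ISSf) accounts for external inputs [2]. For an interconnected system, one would like to assemble the barrier function from functions of the individual subsystems.

Lyu, Xu and Hong [3] did this by adapting the Lyapunov small-gain construction of [4]. Their barrier function is $\min\{\phi(h_1(x_1)),h_2(x_2)\}$, so their safety set is a Cartesian product of two lower dimensional sets. Product sets also appear in the extension to high relative degree [5], in the synthesis of separable invariant sets [6], and in assume–guarantee reasoning [7]. A recent trajectory-based theorem treats large networks [8]. The small-gain conditions in [3], [5], [7], [8] all place the threshold at loop gain one.

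This threshold is known to be necessary for robust stability when a subsystem is specified only by its peak-to-peak gain [9]. That does not limit what can be verified for a given pair of subsystems. In particular, one can combine several local functions by maxima and minima, as is done for barrier functions in [10] and for Lyapunov functions in [11]. The closest limitations that we know concern stability. The max-type and sum-type constructions are compared in [12], and [13] shows that piecewise Lyapunov functions of switched systems may need arbitrarily many pieces. Neither relates the number of pieces to a loop gain.

The construction of [3] therefore raises a question: how large can the loop gain be if the safety set is a union of $m$ products? There are two difficulties. First, the factors may be nonconvex, unbounded and overlapping. Their union can have $2^m-1$ different sections, so counting sections gives only an exponential bound. Second, an ISSf-barrier function must work at all input levels at once, which is more demanding than one invariant set.

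The objective of this paper is to answer this question for stable linear subsystems coupled through scalar signals, with external inputs entering the coupling channels. Any improvement of the nonlinear theorem must respect the limits found in this class. Let $g$ be the product of the two peak-to-peak gains, and suppose that one impulse response has constant sign, as it does for every first-order subsystem. We prove that $g<m$ is necessary (Theorem 1) and that every $g<m$ is attained by some such system (Theorem 2). For a cascade of such loops, a compact invariant set needs $\prod_j(\lfloor g^{(j)}\rfloor+1)$ products, and this is also attained (Theorem 3). When both impulse responses change sign, we prove that $g<m^2$ is necessary, but we do not know whether this is sharp. Sum-type barrier functions [14] and trajectory-based estimates are not subject to these bounds.

**Notations and Terminologies.** We write $|\cdot|$ for the Euclidean norm and $\|u\|=\sup_{t\ge0}|u(t)|$ for a measurable input $u$. The derivative of $W$ at $x$ in the direction $v$ is $DW(x)[v]$. The upper and lower Dini derivatives along the vector field are $D^+$ and $D_+$. A function of class $\mathcal K$ (extended class $\mathcal K$) is continuous and strictly increasing on $\mathbb R_{\ge0}$ (on $\mathbb R$) and vanishes at zero. Smooth means $C^\infty$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, and call a function $W$ on it *circular* if $W(e^{\mathrm i\theta}q)=W(q)$ for all $\theta$ and $q$.

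## II. Preliminaries

We study the interconnection
$$\dot x_i=A_ix_i+b_i(y_{3-i}+u_i),\qquad y_i=c_ix_i,\qquad i=1,2,\tag{1}$$
where $x_i\in\mathbb R^{n_i}$, the signals $y_i,u_i$ are scalar, and $A_i$ is Hurwitz. We abbreviate it as $\dot x=f(x,u)$.

**Definition 1 (Loop Gain).** Let $\beta_i(t)=c_ie^{A_it}b_i$ and $g_i=\int_0^\infty|\beta_i(t)|\,dt$. The loop gain of (1) is $g=g_1g_2$. Subsystem $i$ is *sign-definite* if $\beta_i\ge0$ on $[0,\infty)$ or $\beta_i\le0$ on $[0,\infty)$.

**Definition 2 (Robust Invariance).** A nonempty closed set $S$ is *$\bar u$-invariant* if every solution with $x(0)\in S$ and $\|u\|\le\bar u$ stays in $S$. It is *robustly invariant* if this holds for some $\bar u>0$.

It suffices to check constant inputs, since piecewise constant inputs are dense in $L^1$ on bounded intervals. By linearity, if $S$ is $\bar u$-invariant and $s>0$, then $sS$ is $s\bar u$-invariant.

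We use two standard results.

**Lemma 1 (Nagumo's Theorem [15]).** A closed set $C$ is forward invariant for an affine system $\dot x=F(x)$ if and only if
$$\liminf_{t\downarrow0}\ \operatorname{dist}(x+tF(x),C)/t=0\qquad\text{for all }x\in C.$$

**Lemma 2 (Bounded Real Lemma [16]).** Suppose that $A$ is Hurwitz and that the $L^2$ gain of $\dot x=Ax+Bw$ from $w$ to $Cx$ is less than $\gamma$. Then some positive definite quadratic form $E$ satisfies
$$DE(x)[Ax+Bw]\le-|Cx|^2+\gamma^2|w|^2\qquad\text{for all }x,w.$$

## III. Max–Min ISSf-Barrier Functions

This section defines the barrier functions under study and bounds the loop gain that they can handle.

**Definition 3 ($m$-Term Sets and Barrier Functions).** An *$m$-term set* is a union $\bigcup_{k=1}^mP_k\times Q_k$ with closed sets $P_k\subset\mathbb R^{n_1}$ and $Q_k\subset\mathbb R^{n_2}$. An *$m$-term ISSf-barrier function* is a function
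$$h(x)=\max_{1\le k\le m}\min\{h_{1k}(x_1),h_{2k}(x_2)\},\tag{2}$$
with continuously differentiable $h_{ik}$, such that
$$h(x)\le-\gamma(|u|)\ \Rightarrow\ D_+h(x)\ge-\alpha(h(x))\tag{3}$$
for all $x,u$, where $\gamma$ is of class $\mathcal K$ and $\alpha$ is of extended class $\mathcal K$.

Condition (3) is the Dini form of the barrier condition in [3]. Under it, $h(x(t))$ cannot decrease while it is below $-\gamma(\|u\|)$. Hence every nonempty set $\{h+\gamma(\bar u)\ge0\}$ is a $\bar u$-invariant $m$-term set. A lower bound for sets therefore applies to barrier functions as well.

We begin with an elementary consequence of Lemma 1.

**Lemma 3.** Let an $m$-term set $S$ be forward invariant for an affine system $\dot x_i=F_i(x_1,x_2)$, $i=1,2$. Then, for each fixed $x_1$, the section $\{x_2:(x_1,x_2)\in S\}$ is forward invariant for $\dot x_2=F_2(x_1,x_2)$. The same holds with the indices exchanged.

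**Proof.** The solution starting at $(x_1,x_2)\in S$ lies in one product $P_k\times Q_k$ along a sequence of times $t_j\downarrow0$. Since $P_k$ is closed, $x_1\in P_k$. The section therefore contains $Q_k$, and with it the points
$$x_2(t_j)=x_2+t_jF_2(x_1,x_2)+o(t_j).$$
Now apply Lemma 1. $\Box$

Each section only has to withstand one constant value of the other output. The next lemma shows that sections built from $m$ pieces must nevertheless be wide.

**Lemma 4.** Let $A$ be Hurwitz, $\beta(t)=ce^{At}b$, $G=\int_0^\infty|\beta|$ and $d=\int_0^\infty\beta$. Let $I$ be an interval with midpoint $\bar v$ and half-length $w\ge0$. For each $v\in I$, let $\Sigma_v$ be a $\bar u$-invariant set of $\dot x=Ax+b(v+u)$. Suppose that

(H) for every row vector $\xi$, the quantity $\sup_{x\in\Sigma_v}\xi x\in(-\infty,\infty]$ takes at most $m$ values as $v$ ranges over $I$.

Then $\bigcup_{v\in I}c\Sigma_v$ contains the open interval with midpoint $d\bar v$ and half-length
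$$\max\{G/m,|d|\}\,w+G\bar u.\tag{4}$$

**Proof.** With $u=0$, every solution in $\Sigma_v$ converges to $-A^{-1}bv$. So $\Sigma_v$ contains this point and is connected. These points form a segment, and hence $\bigcup_vc\Sigma_v$ is an interval.

Let $L$ be its supremum. It suffices to show that $L-d\bar v$ is at least (4), because replacing $c$ by $-c$ then bounds the infimum. We may assume $L<\infty$.

Define
$$F_v(t)=\sup_{x\in\Sigma_v}ce^{At}x,\qquad t\ge0.$$
For $x\in\Sigma_v$, $\tau\ge0$ and constant $|u|\le\bar u$, the point $e^{A\tau}x+(v+u)\int_0^\tau e^{As}b\,ds$ belongs to $\Sigma_v$. Therefore
$$F_v(t)\ge F_v(t+\tau)+(v+u)\int_t^{t+\tau}\beta(s)\,ds.$$
Thus $F_v(t)+(v+u)\int_0^t\beta$ is finite and nonincreasing. It follows that $F_v$ is differentiable almost everywhere, and that
$$s_v(t):=-F_v'(t)-\beta(t)v-|\beta(t)|\bar u\ge0$$
wherever the derivative exists. Monotonicity also gives $\int_0^T(-F_v')\le F_v(0)-F_v(T)$. Since $F_v(0)\le L$ and $\liminf_{T\to\infty}F_v(T)\ge0$, we obtain
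$$L\ge dv+G\bar u+\int_0^\infty s_v(t)\,dt.\tag{5}$$
Taking the supremum over $v$ yields $L\ge d\bar v+|d|w+G\bar u$.

To obtain the term $G/m$, fix $N\ge1$ and consider the grid
$$v_j=\bar v-w+(2j-1)w/N,\qquad j=1,\dots,N.$$
Two differentiable functions have equal derivatives at any non-isolated point of the set where they agree, and a subset of $\mathbb R$ has only countably many isolated points. By (H), the numbers $F_{v_j}'(t)$ therefore take at most $m$ values for almost every $t$.

Fix such a $t$ and group the indices $j$ by these values. Let the groups have sizes $N_1,\dots,N_m$. Within one group, the numbers $s_{v_j}(t)$ are nonnegative and differ pairwise by at least $2w|\beta(t)|/N$. Using $\sum_kN_k^2\ge N^2/m$, we get
$$\frac1N\sum_{j=1}^Ns_{v_j}(t)\ge\frac{w|\beta(t)|}{N^2}\sum_{k=1}^mN_k(N_k-1)\ge w|\beta(t)|\Big(\frac1m-\frac1N\Big).$$
Averaging (5) over the grid and letting $N\to\infty$ gives $L\ge d\bar v+Gw/m+G\bar u$. $\Box$

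We can now state the lower bound.

**Theorem 1.** Let $\ell\in\{0,1,2\}$ be the number of subsystems of (1) that are not sign-definite. Let $S$ be a robustly invariant $m$-term set, and suppose that
$$g\ge m^\ell.$$
Then

(i) both outputs $y_1,y_2$ are unbounded on $S$;

(ii) if $0\in S$, each output takes every real value on $S$.

**Proof.** Let $S$ be $\bar u$-invariant with $\bar u>0$. Put $d_i=\int_0^\infty\beta_i$ and $\theta_i=\max\{g_i/m,|d_i|\}$. A sign-definite subsystem has $\theta_i=g_i$, so $\theta_1\theta_2\ge g/m^\ell\ge1$.

Suppose that $y_1(S)$ contains an interval $I$ with midpoint $\bar v$ and half-length $w$. For each $v\in I$, choose a point of $S$ with $c_1x_1=v$, and let $\Sigma_v$ be the section of $S$ at this $x_1$. By Lemma 3, $\Sigma_v$ is $\bar u$-invariant for subsystem 2 with $y_1=v$. It is a union of some of the sets $Q_k$, so $\sup_{\Sigma_v}\xi$ is one of the $m$ numbers $\sup_{Q_k}\xi$. Thus (H) holds.

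By Lemma 4, $y_2(S)$ contains an interval with midpoint $d_2\bar v$ and half-length $\theta_2w+g_2\bar u$. Exchanging the subsystems, $y_1(S)$ contains an interval with midpoint $d_1d_2\bar v$ and half-length
$$\theta_1(\theta_2w+g_2\bar u)+g_1\bar u\ge w+g_1\bar u.$$
Start from a single point of $y_1(S)$ and iterate. The half-lengths tend to infinity, which proves (i). If $0\in S$, start from $I=\{0\}$. All midpoints are then zero, which proves (ii). $\Box$

**Remark 1.** By (ii), even a one-sided constraint $y_i\ge-L$ cannot be verified from the origin, however large $L$ is. The theorem also covers nested maxima and minima. If such an expression uses $p$ continuous functions of $x_1$ and finitely many of $x_2$, the distributive law shows that its superlevel sets are $2^p$-term sets.

**Remark 2.** For $m=1$, Theorem 1 is the converse of the familiar sufficient condition $g<1$; compare [7]. Indeed, if $g<1$, solve $w_i=g_i(w_{3-i}+\bar u)$, $i=1,2$. Let $R_i$ be the closure of the set that subsystem $i$ reaches from zero with total input bounded by $w_{3-i}+\bar u$. Then $R_i$ is compact and $|y_i|\le w_i$ on it, so $R_1\times R_2$ is $\bar u$-invariant by Lemma 1.

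## IV. Safety Verification Beyond the Small-Gain Condition

If both subsystems are sign-definite, Theorem 1 shows that additional terms do not raise the threshold. If only one is, it leaves room up to $g=m$. The next result shows that all of this room can be used.

**Theorem 2.** Let $m\ge1$ be an integer and $0<g<m$. For each of the following properties, there is an interconnection (1) with loop gain $g$ and first subsystem
$$\dot x_1=-x_1+y_2+u_1,\qquad y_1=x_1,$$
that has the property.

(i) The second subsystem has dimension two, and some compact robustly invariant $m$-term set contains the origin in its interior.

(ii) There is an $m$-term ISSf-barrier function $h$ with $h(0)>0$ and compact superlevel sets. Here the dimension of the second subsystem depends on $m$ and $g$.

**Remark 3.** Take $m=\lfloor g\rfloor+1$. By Theorem 1, these systems need exactly $m$ terms. Thus the threshold $m$ cannot be lowered, even for global barrier functions with differentiable local parts. Theorem 2 does not say that $g<m$ suffices for every interconnection.

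The second subsystem will be a bank of damped oscillators. Write $z=x_1\in\mathbb R$ and $q=x_2\in\mathbb C^n$, and set
$$\Lambda=\operatorname{diag}(-1+\mathrm i2^j)_{j=1}^n,\qquad b=-\mathrm i(1,\dots,1)^{\mathrm T},$$
$$Y(q)=\kappa\sum_{j=1}^nq_j,\qquad H(t)=Y(e^{\Lambda t}b),$$
where $\kappa>0$ is determined by $\frac2\pi\int_0^\infty|H|=g$. For a large frequency $\omega$, consider
$$\dot z=-z+\rho_\omega\operatorname{Re}Y(q)+u_1,\qquad \dot q=(\mathrm i\omega+\Lambda)q+(z+u_2)b,\tag{6}$$
with
$$\rho_\omega=g\Big/\int_0^\infty|\operatorname{Re}(e^{\mathrm i\omega t}H(t))|\,dt.$$
This is a system of the form (1) with loop gain exactly $g$. The mean of $|\operatorname{Re}(e^{\mathrm i\theta}\zeta)|$ over $\theta$ is $\frac2\pi|\zeta|$. Approximating $H$ in $L^1$ by step functions therefore shows that $\rho_\omega\to1$ as $\omega\to\infty$.

Fix $\delta$ such that
$$1/m<\delta<2/m,\qquad g\delta<1.$$
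We call a pair $(W,\chi)$ of smooth circular functions *admissible* if the following conditions hold.

- $W$ is convex with compact sublevel sets, $W(0)<1$, and $|Y|<1$ on $\{W\le1\}$.
- $0\le\chi\le1$, and for $\sigma\in\mathbb C$,
$$W(q)=1,\ \ |\sigma|\le\tfrac2\pi(\delta+1-\chi(q))\ \Rightarrow\ DW(q)[\Lambda q+\sigma b]<0.\tag{7}$$

The proof of Theorem 2 rests on two lemmas. The first uses the classical method of averaging [17] to perturb $\{W\le1\}$ into $m$ sets, each adapted to one range of values of $z$.

**Lemma 5.** Let $(W,\chi)$ be admissible and $a(q)=DW(q)[\mathrm ib]$. Let $\vartheta:\mathbb C^n\to[0,1]$ be smooth, compactly supported and equal to one on $\{W\le2\}$. Let $p_1,\dots,p_m\in\mathbb R$, and let $e_1,\dots,e_m$ be smooth and circular. Then there are a smooth function $\psi$ and constants $\lambda>0$, $R<1$ such that, for all large $\omega$,
$$W_k=W+\omega^{-1}\vartheta\,(\psi-p_k\chi a+e_k),\qquad Q_k=\{W_k\le1\}\tag{8}$$
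have the following properties.

- $Q_k$ is compact, $W_k(0)<1$, and $|Y|\le R$ on $Q_k$.
- If $W_k(q)=1$, then $DW_k(q)[q]>0$, and
$$DW_k(q)[(\mathrm i\omega+\Lambda)q+zb]\le-\lambda$$
for all $z\in[-1,1]$ with $|z-p_k|\le\delta$.

**Proof.** The proof is given in Appendix A. $\Box$

**Lemma 6.** For every $r>0$ and all sufficiently large $n$, there is an admissible pair such that $\chi(q)=0$ whenever $|Y(q)|\ge r/2$.

**Proof.** The proof is given in Appendix B. $\Box$

**Proof of Theorem 2.** Write $y=\operatorname{Re}Y(q)$. In both parts we take $S=\bigcup_kP_k\times Q_k$, where $P_k\subset[-1,1]$ are closed intervals and $Q_k$ are given by (8). We will find $\lambda_0>0$, independent of $\omega$, with the following property.

(P) For every $(z,q)\in S$, there is an index $k$ with $(z,q)\in P_k\times Q_k$ and $|z-p_k|\le\delta$, such that
$$z=\max P_k\Rightarrow y\le z-\lambda_0,\qquad z=\min P_k\Rightarrow y\ge z+\lambda_0.$$

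Suppose that (P) holds. Fix $\omega$ so large that Lemma 5 applies and $|\rho_\omega-1|\le\lambda_0/4$. Then choose $0<\bar u\le\lambda_0/4$ such that $\bar u\,|DW_k(q)[b]|\le\lambda/2$ on every set $\{W_k=1\}$. For $|u|\le\bar u$, the index in (P) satisfies
$$\begin{aligned}z=\max P_k&\ \Rightarrow\ \dot z\le-\lambda_0/2,\\ z=\min P_k&\ \Rightarrow\ \dot z\ge\lambda_0/2,\\ W_k(q)=1&\ \Rightarrow\ \dot W_k\le-\lambda/2.\end{aligned}\tag{9}$$
Hence $x+tf(x,u)\in P_k\times Q_k$ for small $t>0$, and $S$ is $\bar u$-invariant by Lemma 1.

**Part (i).** Let $n=1$, so that $\kappa=\pi g/2$. Choose $R_1\in(g\delta,1)$, and put $W=|Y|^2/R_1^2$ and $\chi\equiv1$. This pair is admissible, since the derivative in (7) is at most $2(g\delta-R_1)/R_1$. Take
$$p_k=-1+\frac{2k-1}{m},\qquad e_k=\frac{\kappa p_k^2}{R_1^2},\qquad P_k=[p_k-\delta,p_k+\delta]\cap[-1,1].$$
The intervals cover $[-1,1]$, so $S$ is a compact neighborhood of the origin. Since $a=2\kappa y/R_1^2$, we have
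$$W_k-W_l=\frac{\kappa\vartheta}{\omega R_1^2}\big[(p_k-y)^2-(p_l-y)^2\big].\tag{10}$$

Let $(z,q)\in S$. Among the indices with $z\in P_k$, choose one that minimizes $|p_k-y|$. By (10), $q\in Q_k$.

Suppose that $z=\max P_k$. If $z=1$, then $y\le R=z-(1-R)$. Otherwise $z=p_k+\delta<1$, so $k<m$ and $z\in P_{k+1}$. The choice of $k$ then gives
$$y\le p_k+1/m=z-(\delta-1/m).$$
The lower endpoint is treated symmetrically. Thus (P) holds with $\lambda_0=\min\{1-R,\delta-1/m\}$.

**Part (ii).** To obtain a barrier function by scaling, we need every factor to be star-shaped about the origin. This requires a different choice of intervals.

Divide $[-1,1]$ into consecutive closed intervals $I_1,\dots,I_m$ of positive length at most $2\delta$, with zero in the interior of one of them, say $I_{k_0}$. This is possible because $\delta>1/m$. Let $p_k$ be the midpoint of $I_k$, and let $r$ be the distance from zero to the nearer endpoint of $I_{k_0}$. Take $n$ and $(W,\chi)$ from Lemma 6, and put
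$$P_k=\operatorname{conv}(I_k\cup I_{k_0}),\qquad e_k=C|p_k-p_{k_0}|\,\chi,\qquad C=\max_{\operatorname{supp}\vartheta}|a|.$$
All the functions $W_k$ agree where $\chi=0$. If $k$ lies between $k_0$ and $l$, inclusive, then
$$W_l-W_k=\omega^{-1}\vartheta\chi\,\big(C|p_l-p_k|-(p_l-p_k)a\big)\ge0,$$
so $Q_l\subset Q_k$. It follows that $S=\bigcup_kI_k\times Q_k$.

Given $(z,q)\in S$, choose $k$ as far from $k_0$ as possible subject to $(z,q)\in I_k\times Q_k$. Then $|z-p_k|\le\delta$.

Suppose that $z=\max P_k$. Then $k\ge k_0$ and $z=\max I_k\ge r$. If $z=1$, we again have $y\le z-(1-R)$. Otherwise $z\in I_{k+1}$, and the choice of $k$ forces $q\notin Q_{k+1}$. Hence $\chi(q)\ne0$, and $y<r/2\le z-r/2$. The lower endpoint is treated symmetrically. Thus (P) holds with $\lambda_0=\min\{1-R,r/2\}$.

It remains to construct $h$. Let $V_{1k}$ and $V_{2k}$ be the Minkowski functionals of $P_k$ and $Q_k$. By Lemma 5, each ray from the origin crosses $\{W_k=1\}$ exactly once, and transversally. So $V_{2k}$ is smooth away from zero, and
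$$DV_{2k}(q)=\frac{DW_k(q)}{DW_k(q)[q]}\qquad\text{on }\{W_k=1\}.\tag{11}$$
By homogeneity, $h_{ik}=1-V_{ik}^2$ is continuously differentiable everywhere for $i=1,2$. The function (2) is then $h=1-V^2$, where
$$V(x)=\min_k\max\{V_{1k}(z),V_{2k}(q)\},\qquad\{V\le1\}=S.$$
In particular, $h(0)=1$ and the superlevel sets of $h$ are compact.

If $V(x)=1$, the index in (P) attains the minimum defining $V$. By (9), (11) and compactness, there is $\lambda_1>0$ such that $D^+V(x)\le-\lambda_1$ whenever $V(x)=1$ and $|u|\le\bar u$. Scaling gives
$$|u|\le\bar uV(x)\ \Rightarrow\ D^+V(x)\le-\lambda_1V(x).$$
Consequently,
$$h(x)\le-|u|^2/\bar u^2\ \Rightarrow\ D_+h(x)\ge2\lambda_1V(x)^2\ge-2\lambda_1h(x),$$
which is (3). $\Box$

Large systems are a main motivation for the small-gain approach, so we also consider a *cascade* of $N$ loops. Loop $j$ has the form (1), with loop gain $g^{(j)}$, and a linear function of the states of loops $1,\dots,j-1$ is added to each of its two external inputs. An $m$-term set is now a union of $m$ products of $2N$ closed sets, one for each subsystem.

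**Theorem 3.** Suppose that every loop of a cascade has a sign-definite subsystem. Then every compact robustly invariant $m$-term set satisfies
$$m\ge\prod_{j=1}^N\big(\lfloor g^{(j)}\rfloor+1\big).\tag{12}$$
For any positive numbers $g^{(j)}$, there are three-dimensional loops of this kind with these gains for which equality is attained, whatever the couplings between the loops.

**Proof.** We prove (12) by induction on $N$, allowing constant offsets in all inputs. Offsets only move the midpoints of the intervals in the proof of Theorem 1(i).

Discard empty products. Let $S'=\bigcup_kP_k\times Q_k$ be the projection of the given set $S$ onto the first loop. It is compact, and it is robustly invariant because the other loops do not act on the first. For $x\in S'$, let $K(x)=\{k:x\in P_k\times Q_k\}$.

Put $\mu=\lfloor g^{(1)}\rfloor$. We claim that there are points $x^0,\dots,x^\mu\in S'$ for which the sets $K(x^l)$ are pairwise disjoint. This is trivial if $\mu=0$, so let $\mu\ge1$.

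The proof of Theorem 1 uses the number of terms quantitatively only through (H). Since $S'$ is bounded and $g^{(1)}\ge\mu$, condition (H) with $\mu$ in place of $m$ must fail for the sections in one subsystem, say the second. So some row vector $\xi$ has distinct maxima $\nu_0,\dots,\nu_\mu$ on $\mu+1$ sections. Let $x^l\in S'$ be corresponding maximizers. If $k\in K(x^l)$, then $Q_k$ lies in the $l$th section and contains its maximizer. Hence $\max_{Q_k}\xi=\nu_l$, which proves the claim and the case $N=1$.

For $N>1$, apply Lemma 3 with the first loop as one block and the remaining loops as the other. The section of $S$ at $x^l$ is a compact robustly invariant set of the remaining cascade, with constant offsets. It has $|K(x^l)|$ terms. The induction hypothesis and $m\ge\sum_l|K(x^l)|$ give (12).

For equality, take the loops and sets $S_j$ from Theorem 2(i), with $\lfloor g^{(j)}\rfloor+1$ terms. Dilate $S_1,\dots,S_N$ in turn, so that $S_j$ withstands a unit external input together with every coupling input generated in $S_1\times\dots\times S_{j-1}$. Their product is $1$-invariant and has the required number of terms. $\Box$

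We close this section with an instance that can be checked by hand.

**Example 1.** Consider
$$\dot z=-z+y+u_1,\qquad\dot y=-y-90w,\qquad\dot w=90y-w-1.8(z+u_2),$$
with $x_1=z$ and $x_2=(y,w)$. All eigenvalues have real part below $-0.98$. However,
$$g=1.8\int_0^\infty e^{-t}|\sin90t|\,dt\approx1.146.$$
By Theorem 1, $z$ and $y$ take all real values on every robustly invariant product set containing the origin.

Two terms suffice. Put $Y=y+\mathrm iw$ and
$$P_+=[-0.01,1],\qquad P_-=[-1,0.01],\qquad Q_\pm=\{|Y\mp0.01|\le0.95\}.$$
Let $|u|\le0.005$. For $z\in P_\pm$ and $Y\in\partial Q_\pm$,
$$\tfrac{d}{dt}|Y\mp0.01|\le-0.95+0.01+1.8\,(|z\mp0.5|+|u_2|)\le-0.013.$$
At $z=\pm1$, the velocity $\dot z$ points inward because $|y|\le0.96$. When $|z|\le0.01$, use the product indexed by $+$ if $y\ge0$ and by $-$ otherwise. This product contains the state, and $\dot z$ points inward if $z$ is an endpoint of its interval.

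Hence $(P_+\times Q_+)\cup(P_-\times Q_-)$ is $0.005$-invariant. By (12) and the dilation argument above, a compact robustly invariant set for a cascade of $N$ copies of this system needs exactly $2^N$ terms.

## V. Conclusion

For two stable linear subsystems with scalar coupling and disturbed inputs, one of which is sign-definite, the supremum of the loop gains that $m$-term barrier functions can handle is exactly $m$. The small-gain threshold is the case $m=1$. For compact invariant sets of a cascade of such loops, each loop that violates the small-gain condition at least doubles the lower bound on the number of terms. Without the sign condition, the supremum lies between $m$ and $m^2$, and its exact value remains open.

## Appendix

### A. Proof of Lemma 5

For a function $F$ on $\mathbb C^n$, write $\partial F(q)=DF(q)[\mathrm iq]$, and let $\langle F\rangle(q)$ be the mean of $F(e^{\mathrm i\theta}q)$ over $\theta$. Put $a_0(q)=DW(q)[b]$. Since $W$ is circular, $DW(e^{\mathrm i\theta}q)[v]=DW(q)[e^{-\mathrm i\theta}v]$. Therefore
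$$a(e^{\mathrm i\theta}q)=a(q)\cos\theta+a_0(q)\sin\theta,\qquad a_0(e^{\mathrm i\theta}q)=a_0(q)\cos\theta-a(q)\sin\theta.$$
In particular, $\partial a=a_0$ and $\langle|a_0|\rangle=\frac2\pi\sqrt{a_0^2+a^2}$.

Define
$$F(q)=DW(q)[\Lambda q]+(\delta+1-\chi(q))\,|a_0(q)|.$$
Its first term is circular. Hence $\langle F\rangle(q)$ is the maximum of $DW(q)[\Lambda q+\sigma b]$ over the values of $\sigma$ allowed in (7), and it is negative on $\{W=1\}$.

By compactness, there are $\lambda>0$, $R<1$ and $\varepsilon\in(0,1)$ such that

- $\langle F\rangle\le-3\lambda$ on the shell $Z=\{|W-1|\le\varepsilon\}$;
- $|Y|\le R$ on $\{W\le1+\varepsilon\}$;
- $W(0)<1-2\varepsilon$.

Choose a smooth $\tilde F$ with $F\le\tilde F\le F+\lambda$ on $\{W\le2\}$, and set
$$\psi(q)=\frac1{2\pi}\int_0^{2\pi}(2\pi-\theta)\,\tilde F(e^{\mathrm i\theta}q)\,d\theta.$$
Integration by parts gives $\partial\psi=\langle\tilde F\rangle-\tilde F$. Hence $F+\partial\psi\le-2\lambda$ on $Z$.

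The function $W_k-W$ and its first derivatives are uniformly $O(1/\omega)$. For large $\omega$, we thus have $W_k(0)<1$, $Q_k\subset\{W\le1+\varepsilon\}$ and $\{W_k=1\}\subset Z$. This proves the first property.

On $Z$, convexity gives $DW(q)[q]\ge W(q)-W(0)\ge\varepsilon$, so $DW_k(q)[q]>0$ for large $\omega$. Moreover, $\vartheta=1$ near $Z$ and $\partial W=\partial\chi=\partial e_k=0$. Therefore
$$DW_k(q)[(\mathrm i\omega+\Lambda)q+zb]=DW(q)[\Lambda q]+(z-p_k\chi)a_0+\partial\psi+O(1/\omega),$$
uniformly for $q\in Z$ and $|z|\le1$. If also $|z-p_k|\le\delta$, then
$$|z-p_k\chi|\le\chi|z-p_k|+(1-\chi)|z|\le\delta+1-\chi.$$
The derivative is thus at most $F+\partial\psi+O(1/\omega)$, which is below $-\lambda$ for large $\omega$. $\Box$

### B. Proof of Lemma 6

We add a small quadratic storage function to a function that bounds future peaks of $|Y|$. The quadratic part pays for the larger inputs that (7) allows when $|Y|$ is not small.

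*Step 1: the size of $\kappa$.* We use the classical fourth-moment argument for lacunary sums. Let $T(t)=\sum_{j=1}^ne^{\mathrm i2^jt}$. Over one period, $|T|^2$ has mean $n$. The mean of $|T|^4$ is $2n^2-n$, because $2^j+2^k$ determines the unordered pair $\{j,k\}$. By Hölder's inequality, the mean of $|T|$ is at least $\sqrt{n/2}$. Since $|H(t)|=\kappa e^{-t}|T(t)|$, the normalization of $\kappa$ gives
$$\kappa=O(n^{-1/2}).\tag{13}$$

*Step 2: the quadratic part.* Consider $\dot q=(\Lambda+\frac12)q+\sigma b$ with output $Y$. At any real frequency $\Omega$, its transfer function has modulus at most
$$\kappa\sum_{j=1}^n\min\{2,|\Omega-2^j|^{-1}\}\le6\kappa.$$
Indeed, the index $j_0$ with $2^{j_0}$ nearest to $\Omega$ contributes at most $2$ to the sum. Every other index satisfies $|\Omega-2^j|\ge\frac12|2^j-2^{j_0}|\ge2^{j-2}$.

The $L^2$ gain is therefore less than $7\kappa$. By Lemma 2 and the identity $DE(q)[q/2]=E(q)$, some positive definite quadratic form $E$ satisfies
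$$DE(q)[\Lambda q+\sigma b]\le-E(q)-|Y(q)|^2+49\kappa^2|\sigma|^2.\tag{14}$$
After averaging over simultaneous rotations of $q$ and $\sigma$, we may assume that $E$ is circular.

*Step 3: the peak part.* Let $\delta_0=2\delta/\pi$ and define
$$M(q)=\sup_{t\ge0}\ e^{t/2}\Big(|Y(e^{\Lambda t}q)|-\delta_0\int_t^\infty|H(s)|\,ds\Big).$$
The bracket is $O(e^{-t})$. Hence $M$ is finite and nonnegative, and $M(0)=0$. It is also convex and circular. Taking $t=0$ gives
$$|Y(q)|\le g\delta+M(q).\tag{15}$$

Let $q(\tau)$ solve $\dot q=\Lambda q+\sigma b$ with constant $\sigma$ and $q(0)=q$. Then
$$|Y(e^{\Lambda t}q(\tau))|\le|Y(e^{\Lambda(t+\tau)}q)|+|\sigma|\int_t^{t+\tau}|H(s)|\,ds.$$
Since $|H(s)|\le\kappa ne^{-s}$, this implies
$$M(q(\tau))\le e^{-\tau/2}M(q)+\tau\kappa n\max\{|\sigma|-\delta_0,0\}.$$
At every point where $M$ is differentiable, and hence almost everywhere, we obtain
$$DM(q)[\Lambda q+\sigma b]\le-\tfrac12M(q)+\kappa n\max\{|\sigma|-\delta_0,0\}.\tag{16}$$

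*Step 4: combination.* Let $\chi$ be a smooth function of $|Y|^2$ with values in $[0,1]$, equal to one for $|Y|\le r/4$ and to zero for $|Y|\ge r/2$. Call $\sigma$ *allowed at $q$* if $|\sigma|\le\frac2\pi(\delta+1-\chi(q))$. Such a $\sigma$ satisfies $|\sigma|\le2$ and
$$\max\{|\sigma|-\delta_0,0\}\le1-\chi(q)\le16|Y(q)|^2/r^2.$$
Put
$$\epsilon=\frac{16\kappa n}{r^2},\qquad\eta=\frac{1-g\delta}2,\qquad W_0=\frac{M+\epsilon E}{\eta}.$$
By (13), $\epsilon\kappa^2=O(n^{-1/2})$, so $196\,\epsilon\kappa^2\le\eta/4$ for all large $n$. Fix such an $n$. Adding $\epsilon$ times (14) to (16) gives
$$DW_0(q)[\Lambda q+\sigma b]\le-\tfrac12W_0(q)+\tfrac14\tag{17}$$
for almost every $q$ and every $\sigma$ allowed at $q$.

*Step 5: smoothing.* As is usual in converse Lyapunov theory [18], let $W$ be the convolution of $W_0$ with a smooth radial probability density supported in a ball of small radius $s$. Then $W$ is smooth, convex and circular, and $W\ge W_0$ by Jensen's inequality. Its sublevel sets are therefore compact. By (15), $|Y|\le g\delta+\eta<1$ on $\{W\le1\}$. Also $W(0)<1$ for small $s$.

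Finally, let $q$ lie in the compact set $\{W_0\le1\}$, and let $\sigma$ be allowed at $q$. Whenever $|q'-q|\le s$, some $\sigma'$ allowed at $q'$ satisfies $|\sigma'-\sigma|=O(s)$. Since $DW_0$ is locally bounded, convolving (17) gives, uniformly in $q$ and $\sigma$,
$$DW(q)[\Lambda q+\sigma b]\le-\tfrac12W(q)+\tfrac14+O(s).$$
For small $s$ this is negative on $\{W=1\}$, which proves (7). $\Box$
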